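# The Limits of the Block Dobrushin Condition for Systematic Scan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedersen bounded the mixing time of systematic scan with block updates under the condition $\alpha<1$, where $\alpha$ is the largest weighted influence on a site. He verified the condition for proper $q$-colourings of graphs of maximum degree $\Delta$ when $q\ge2\Delta$. We ask how far it can be pushed when blocks of bounded size, update rules, couplings and weights may all be chosen freely. Let $\kappa=1.763\ldots$ solve $\kappa\ln\kappa=1$. For fixed $\varepsilon>0$ and large $\Delta$, we show that no choice gives $\alpha<1$ on near-Ramanujan $\Delta$-regular graphs of large girth when $\Delta+2\le q\le(\kappa-\varepsilon)\Delta$. The same holds for the hard-core model at fugacities between $(1+\varepsilon)/\Delta$ and $3/\Delta$. For heat-bath updates, both bounds extend to Weitz's weaker, averaged condition. The constant $\kappa$ is sharp for triangle-free graphs, where we construct blocks and weights with $\alpha<1$ whenever $q\ge\kappa\Delta$. The construction also handles six colours on the grid. Finally, for $\Delta,q\ge3$, the condition can be met on all trees of maximum degree at most $\Delta$ exactly when $q\ge\Delta+1$.

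## 1 Introduction

We study finite *spin systems*, and one particular way of proving that they can be sampled quickly. The sites of a system are the vertices of a connected graph $G=(V,E)$ with $|V|=n$ and maximum degree at most $\Delta$, where $\Delta\ge3$. A configuration gives each site a spin from a finite set $C$. We write $\Omega^+$ for the set of all configurations and $\pi$ for the distribution to be sampled, and call $x$ *legal* if $\pi(x)>0$. For *proper $q$-colourings*, $C=\{1,\dots,q\}$ and $\pi$ is uniform on the configurations with no monochromatic edge. In the *hard-core model* with fugacity $\lambda$, each site is occupied or vacant, and an independent set $I$ of occupied sites has probability proportional to $\lambda^{|I|}$.

A *systematic scan* updates the sites in a fixed cyclic order. With single-site updates it mixes rapidly under Dobrushin's condition that the influence on each site is small; see Dyer, Goldberg and Jerrum [7]. Pedersen [16] extended this to updates of blocks of sites, building on Weitz's conditions for block dynamics [17]. His applications gain by enlarging the blocks, so one might hope that well-chosen blocks always reach the true threshold for rapid mixing. We show that they do not, and in several cases we find where the method stops.

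We now set up the notation. For $R\subseteq V$ and $x\in\Omega^+$, let $\mu_R^x$ be the distribution that keeps $x$ off $R$ and resamples $R$, subject to the constraints on edges that meet $R$. For legal $x$, this is $\pi$ conditioned to agree with $x$ off $R$. It is defined for every $x$ in the hard-core model, and for colourings when $q\ge\Delta+1$. Let $\mu^x_{R,j}$ be its marginal at $j$. Let $\partial R$ be the set of sites outside $R$ with a neighbour in $R$, and $S_i$ the set of pairs of configurations that agree off the site $i$.

**Definition 1.** A *scheme* consists of the following.

1. Blocks $\Theta_1,\dots,\Theta_m$ that cover $V$. Repetitions are allowed.
2. For each $k$, a transition matrix $P^{[k]}$ on $\Omega^+$ that preserves $\pi$ and changes no spin outside $\Theta_k$.
3. For each $k$, $i$ and $(x,y)\in S_i$, a coupling $\Psi_k(x,y)$ of $P^{[k]}(x,\cdot)$ and $P^{[k]}(y,\cdot)$.
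4. A weight $w_i>0$ for each site.

It is a *heat-bath* scheme if $P^{[k]}(x,\cdot)=\mu^x_{\Theta_k}$. It is *$s$-bounded* if each block has at most $s$ sites, each site lies in at most $s$ blocks, and all weights lie in $[1,s]$.

Let $B(j)=\{k:j\in\Theta_k\}$ and $b(j)=|B(j)|$, and put
$$\rho^k_{i,j}=\max_{(x,y)\in S_i}\Pr_{(x',y')\in\Psi_k(x,y)}(x'_j\ne y'_j),\qquad \alpha_{k,j}=\sum_i\frac{w_i}{w_j}\rho^k_{i,j}.$$
Pedersen's parameter, and Weitz's parameter for weighted Hamming distance, are
$$\alpha=\max_j\max_{k\in B(j)}\alpha_{k,j},\qquad \alpha_W=\max_j\frac1{b(j)}\sum_{k\in B(j)}\alpha_{k,j}\le\alpha .$$
If $\alpha<1$, then by [16, Lemma 5] the total variation distance from $\pi$ after $t$ scans is at most $\alpha^tn\,w_{\max}/w_{\min}$, in any order of the blocks. Hence, for fixed $s$ and fixed $\alpha<1$, an $s$-bounded scheme mixes in $O(\log n)$ scans of $O(n)$ site updates each.

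Pedersen [16] obtained $\alpha<1$ for colourings with $q\ge2\Delta$ by taking edges as blocks. The only lower bounds we know for larger blocks are those of Jalsenius and Pedersen [12]. They showed that $\alpha>1$ for 6-colourings of the grid with equal weights and heat-bath updates of $2\times2$, $2\times3$ or $3\times3$ blocks. Our main theorem covers all schemes with blocks up to a given size.

Call $G$ a *$(\Delta,s)$-expander* if it is $\Delta$-regular, has no cycle of length at most $s+2$, and all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt\Delta$. Arbitrarily large examples exist for every $\Delta\ge3$ and $s$. Indeed, a random regular graph meets the eigenvalue bound with probability tending to 1 (Friedman [9]), and the girth bound with probability bounded away from 0 (Bollobás [3]). When $\Delta-1$ is a prime congruent to 1 modulo 4, the graphs of Lubotzky, Phillips and Sarnak [14] allow $s$ of order $\log n$.

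Throughout, $\kappa=1.763\ldots$ is the solution of $\kappa\ln\kappa=1$. Sections 2 and 3 prove the following.

**Theorem 2.** *For every $\varepsilon>0$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $s\ge1$. On a $(\Delta,s)$-expander, consider either*

*(a) proper $q$-colourings with $\Delta+2\le q\le(\kappa-\varepsilon)\Delta$, or*

*(b) the hard-core model with $(1+\varepsilon)/\Delta\le\lambda\le3/\Delta$.*

*Then every scheme whose blocks have at most $s$ sites has $\alpha\ge1$. If it is a heat-bath scheme, then $\alpha_W>1$.*

There is no restriction on the weights or on the overlaps between blocks, and $\Delta_0$ does not depend on $s$. In the hard-core model, single-site updates give $\alpha\le\Delta\lambda/(1+\lambda)$, which is below 1 for $\lambda<1/(\Delta-1)$. Thus, in the worst case, blocks do not improve even the leading constant of this bound.

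Theorem 2 limits the condition and not the Markov chains. Blanca and Rafid [2] prove $O(\log n)$ mixing of single-site scan for the hard-core model, at fixed $\Delta$ and any fixed $\lambda$ below the tree uniqueness threshold, which is asymptotic to $e/\Delta$. For colourings, Glauber dynamics mixes in $O(n\log n)$ steps at large girth when $q\ge\Delta+3$ [5], and a recent preprint [18] gives rapid mixing with $\Delta+2$ colours.

In Section 4 we turn to the converse. For $j\in R$ and $i\notin R$, let
$$I_R(i,j)=\max_{(x,y)\in S_i}\mathrm d_{\rm TV}(\mu^x_{R,j},\mu^y_{R,j}).$$
On lattices, decay of correlations is known to give contraction for random updates of large cubes, because few sites of a cube are near its boundary; see Dyer, Sinclair, Vigoda and Weitz [8]. That argument does not bound $\alpha$, which is a maximum over all sites of a block. We show that weights can protect the sites near the boundary, on any graph of bounded degree.

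**Theorem 3.** *Consider a nearest-neighbour spin system in which $\mu_R^x$ is defined for all $R$ and $x$. Suppose that $A\ge1$ and $\beta>1$ satisfy*
$$\sum_{i\notin R}I_R(i,j)\,\beta^{\operatorname{dist}(i,j)}\le A\qquad\text{for all }R\subseteq V,\ j\in R.\tag{1}$$
*Then for every $\varepsilon\in(0,1)$ there is an $s$-bounded heat-bath scheme with $\alpha\le\varepsilon$, where $s$ depends only on $\Delta,A,\beta$ and $\varepsilon$.*

The constant $\kappa$ is familiar from sufficient conditions for mixing. It appears in the work of Dyer and Frieze [6], and in the spatial mixing theorem of Goldberg, Martin and Paterson [11] for triangle-free graphs. In Section 5 we adapt the method of [11] to verify (1), which shows that $\kappa$ is the right constant in Theorem 2. We also answer the question of Jalsenius and Pedersen [12] whether larger blocks can handle six colours on the grid: they can, if weights are allowed.

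**Theorem 4.** *Let $\varepsilon\in(0,1)$. Proper $q$-colourings of $G$ have an $s$-bounded heat-bath scheme with $\alpha\le\varepsilon$, where $s=s(\Delta,q,\varepsilon)$, if either*

*(a) $G$ is triangle-free and $q\ge\kappa\Delta$, or*

*(b) $G$ is a rectangular sub-grid of $\mathbb Z^2$ and $q=6$.*

Section 6 treats trees. Here single-site updates suffice for $q>\Delta+2\sqrt{\Delta-1}$, and [16] lowers this bound for $3\le\Delta\le10$, for example to 5 colours when $\Delta=3$ and to 15 when $\Delta=10$. Using Jonasson's uniqueness theorem [13], we find the exact number for every $\Delta$.

**Theorem 5.** *(a) If $q\ge\Delta+1$ and $\varepsilon\in(0,1)$, then proper $q$-colourings of any tree of maximum degree at most $\Delta$ have an $s$-bounded heat-bath scheme with $\alpha\le\varepsilon$, where $s=s(\Delta,q,\varepsilon)$.*

*(b) If $3\le q\le\Delta$, then for every $s$ there is such a tree on which every scheme with blocks of at most $s$ sites has $\alpha\ge1$.*

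Table 1 collects the results. Section 7 shows that with equal weights the bound $2\Delta$ is within one colour of optimal, and states what remains open.

**Table 1.** Where $\alpha<1$ can be achieved with bounded blocks. Entries involving $\varepsilon$ require large $\Delta$.

| System | Known to hold | Shown here to hold | Shown here to fail |
|---|---|---|---|
| Colourings, all graphs | $q\ge2\Delta$ | | $\Delta+2\le q\le(\kappa-\varepsilon)\Delta$ |
| Colourings, triangle-free | $q\ge2\Delta$ | $q\ge\kappa\Delta$ | $\Delta+2\le q\le(\kappa-\varepsilon)\Delta$ |
| Colourings, trees | [16, Table 1] | $q\ge\Delta+1$ | $3\le q\le\Delta$ |
| Colourings, grid | $q\ge7$ | $q=6$ | |
| Hard-core, all graphs | $\lambda<1/(\Delta-1)$ | | $(1+\varepsilon)/\Delta\le\lambda\le3/\Delta$ |

## 2 Bounding the Influence Parameter from Below

This section removes the update rules and the couplings from the problem. Preserving $\pi$ says nothing about how a rule treats illegal configurations, so we work with legal ones. For $j\in R$ and $i\notin R$, define
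$$J_R(i,j)=\max\{\mathrm d_{\rm TV}(\mu^x_{R,j},\mu^y_{R,j}) : x,y\text{ are legal and agree off }R\cup\{i\}\}.$$

**Lemma 6.** *Let $j\in\Theta_k$.*

*(i) In a heat-bath scheme, $\rho^k_{i,j}\ge J_{\Theta_k}(i,j)$ for every $i\notin\Theta_k$.*

*(ii) In any scheme with $\alpha<1$, we have $\sum_{i\notin\Theta_k}w_iJ_{\Theta_k}(i,j)\le\alpha w_j$.*

*Proof.* Write $\Theta=\Theta_k$ and $P=P^{[k]}$. A heat-bath update ignores the old spins in $\Theta$, so a pair attaining $J_\Theta(i,j)$ can be replaced by a pair in $S_i$. Under any coupling, the probability of disagreement at $j$ is at least the total variation distance. This proves (i).

For (ii), let $\delta(f)$ be the column vector with entries $\delta_u(f)=\max_{(x,y)\in S_u}|f(x)-f(y)|$. Define a matrix $Q$ by $Q_{u,v}=\rho^k_{u,v}$ for $v\in\Theta$, and $Q_{u,v}=\mathbf 1_{u=v}$ for $v\notin\Theta$. Lemma 6 of [16] states that $\delta(Pf)\le Q\,\delta(f)$ entrywise, for every $f:\Omega^+\to\mathbb R_{\ge0}$.

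Regard $w$ as a row vector. The definition of $\alpha$ gives $wQ\le w$ and $(wQ)_j\le\alpha w_j$. Hence
$$\sum_i w_i(Q^t)_{i,j}\le\alpha w_j\qquad(t\ge1).\tag{2}$$
If $w'$ equals $w$ on $\Theta$ and 0 elsewhere, then $w'Q\le\alpha w'$. So $(Q^t)_{u,j}\to0$ for every $u\in\Theta$.

Let $f$ be the indicator of an event determined by the spin at $j$. Then $\delta_u(P^tf)\le(Q^t)_{u,j}$. For legal $x$, the matrix $P$ preserves $\mu^x_\Theta$, since it preserves $\pi$ and fixes the spins off $\Theta$. Therefore, for legal $x,y$ that agree off $\Theta\cup\{i\}$,
$$|\mu^x_\Theta(f)-\mu^y_\Theta(f)|=|\mu^x_\Theta(P^tf)-\mu^y_\Theta(P^tf)|\le(Q^t)_{i,j}+\sum_{u\in\Theta}(Q^t)_{u,j}.$$
Thus $J_\Theta(i,j)\le(Q^t)_{i,j}+o(1)$ as $t\to\infty$, and (ii) follows from (2). ∎

## 3 Application: Colourings and Independent Sets of an Expander

In this section we prove Theorem 2. Fix $\eta\in(0,1/4)$ and put $d=(1-\eta)\Delta$. Let $G$ be a $(\Delta,s)$-expander, and let all blocks have at most $s$ sites, so that each induces a forest. "Large $\Delta$" means large in terms of $\eta$ alone.

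### 3.1 Overview of the Argument

As Jalsenius and Pedersen [12] note, the boundary configuration in $\rho^k_{i,j}$ is maximised separately for each pair $i,j$. We can therefore tailor it to the path from $i$ to $j$. For colourings, we use it to forbid the colours 1 and 2 at the sites next to the path. These colours then become more likely on the path, and a disagreement between them travels further. This requires the sites next to the path to be within reach of the boundary.

**Definition 7.** A site $v\in\Theta$ is *exposed* in $\Theta$ if at least $d$ of its neighbours either lie outside $\Theta$ or have two neighbours outside $\Theta$. An *escape path* for $j$ in $\Theta$ is a path $i=v_0,v_1,\dots,v_\ell=j$ in which $i\notin\Theta$ and $v_1,\dots,v_\ell$ are exposed sites of $\Theta$. Its *length* is $\ell\ge1$ and its *exit* is $i$.

A site deep inside a block has no escape path there. Lemma 8 shows that on an expander some site nevertheless has many escape paths with exits at least as heavy as itself. Lemma 9 bounds the influence carried by each of them.

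### 3.2 Details of the Argument and Proof of the Lower Bound

**Lemma 8.** *For large $\Delta$, and any blocks and weights, there is a site $j$ with*
$$\frac1{b(j)}\sum_{k\in B(j)}\ \sum_{\text{escape paths for }j\text{ in }\Theta_k}d^{-\ell}\,w_i\ \ge\ (1-\eta)w_j,$$
*where $\ell$ and $i$ denote the length and the exit of the path.*

*Proof.* We use two standard consequences of the eigenvalue bound (compare Alon and Chung [1]). Let $N(z)$ be the set of neighbours of $z$. For nonempty $S\subseteq V$, applying the adjacency matrix to $\mathbf 1_S-(|S|/n)\mathbf 1$ gives
$$\sum_{z\in V}\Big(|N(z)\cap S|-\frac{\Delta|S|}n\Big)^2\le4\Delta|S|.\tag{3}$$
By Cauchy–Schwarz, it follows that
$$G[S]\text{ has average degree at most }\Delta|S|/n+2\sqrt\Delta.\tag{4}$$
Choose $\xi=\xi(\eta)>0$ so that $3\xi+4\sqrt{2\xi}/\eta\le\eta/8$.

*Step 1: sites that lie in few blocks.* Let $U$ consist of $\lceil\xi n\rceil$ sites with the smallest values of $b$, and let $t=\max_{u\in U}b(u)$. Since $n>\Delta$, we have $|U|\le2\xi n$ for large $\Delta$. Let $X$ be the set of sites with at most two neighbours in $U$. By (3),
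$$|X|\le\frac{8\Delta\xi n}{(\xi\Delta-2)^2}\le\xi n$$
for large $\Delta$.

Let $Z_k$ be the set of sites of $\Theta_k$ with at least two neighbours in $U\cap\Theta_k$. Let $F_k$ be the set of sites of $\Theta_k$ with at least two neighbours in $Z_k$. Root each component of the forest $G[\Theta_k]$. A site with two neighbours in a given set has a child in that set, and different sites have different children. Hence $|F_k|\le|Z_k|\le|U\cap\Theta_k|$, and
$$\sum_k|F_k|\le\sum_{u\in U}b(u)\le t|U|.\tag{5}$$

*Step 2: most sites are usually far from $F_k$.* For $u,v\in\Theta_k$, let $M_k(u,v)=d^{-r}$ if $u$ and $v$ are at distance $r$ in $G[\Theta_k]$, and let $M_k(u,v)=0$ if they lie in different components. Put $h(v)=\Delta^{-\operatorname{depth}(v)/2}$. At most $\Delta^c$ sites are reached from $u$ by going up $a$ edges and then down $c$ edges. So for large $\Delta$,
$$(M_kh)(u)\le h(u)\sum_{a,c\ge0}\big(\sqrt\Delta/d\big)^{a+c}\le4h(u).$$
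Since $M_k$ is symmetric and nonnegative, the Schur test shows that its operator norm is at most 4.

Define
$$\varphi(j)=\frac1{b(j)}\sum_{k\in B(j)}\sum_{v\in F_k}M_k(j,v).$$
Using the norm bound, Cauchy–Schwarz, (5), and $b(j)\ge t$ for $j\notin U$, we get
$$\sum_{j\notin U}\varphi(j)\le4\sum_k\Big(\sum_{j\in\Theta_k\setminus U}\frac1{b(j)^2}\Big)^{1/2}|F_k|^{1/2}\le4\Big(\sum_{j\notin U}\frac1{b(j)}\Big)^{1/2}\big(t|U|\big)^{1/2}\le4n\sqrt{2\xi}.$$
Hence $Y=\{j\notin U:\varphi(j)>\eta\}$ has at most $4n\sqrt{2\xi}/\eta$ sites.

*Step 3: a core of large minimum degree.* Start from $S_0=U\cup X\cup Y$, which has at most $\eta n/8$ sites. While some site outside the current set has more than $\eta\Delta/2$ neighbours in it, add that site. If the set reached size $2|S_0|$, its average degree would exceed $\eta\Delta/2$. But (4) bounds this average by $\eta\Delta/4+2\sqrt\Delta$, a contradiction for large $\Delta$.

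So the process stops earlier. The set $K$ of remaining sites is nonempty and disjoint from $U\cup X\cup Y$. Each site of $K$ has at least $(1-\eta/2)\Delta\ge d+1$ neighbours in $K$.

Every $v\in(K\cap\Theta_k)\setminus F_k$ is exposed in $\Theta_k$. Indeed, $v$ has at least $d$ neighbours $z\in K\setminus Z_k$. Each such $z$ has at least three neighbours in $U$, and if $z\in\Theta_k$ then at most one of these lies in $\Theta_k$.

*Step 4: the lightest site of the core.* Let $j$ have the least weight in $K$, and let $k\in B(j)$. Start a walk at $j$. At each step it moves to a uniformly random neighbour in $K$ other than the previous site, and it stops on leaving $\Theta_k$. It does stop, because $G[\Theta_k]$ is a finite forest.

The walk follows any given path of length $\ell$ with probability at most $d^{-\ell}$. In particular, it meets $F_k$ with probability at most $\sum_{v\in F_k}M_k(j,v)$. Otherwise it traces, in reverse, an escape path whose exit $i$ lies in $K$, so that $w_i\ge w_j$. Thus
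$$\sum_{\text{escape paths for }j\text{ in }\Theta_k}d^{-\ell}w_i\ \ge\ w_j\Big(1-\sum_{v\in F_k}M_k(j,v)\Big).$$
Averaging over $k\in B(j)$ and using $\varphi(j)\le\eta$ gives the lemma. ∎

Let $\gamma=(\Delta/q)e^{\Delta/q}$ for colourings, and $\gamma=\lambda\Delta$ for the hard-core model. In both cases put $\theta=\gamma e^{-6\eta}/\Delta$.

**Lemma 9.** *Suppose that $q\ge\Delta+2$, respectively $\lambda\le3/\Delta$, and that $\Delta$ is large. If $i=v_0,\dots,v_\ell=j$ is an escape path in a block $\Theta$, then $J_\Theta(i,j)\ge\theta^\ell$.*

*Proof.* Let $T$ be the component of $G[\Theta]$ containing $j$. By the girth assumption, $T\cup\partial T$ induces a tree whose leaves are the sites of $\partial T$. Root it at $i$.

For $1\le t\le\ell$, call a child of $v_t$ *screened* if it is off the path and either lies in $\partial T$ or has two children in $\partial T$. Since $v_t$ is exposed, it has at least $d-2$ screened children, and hence at most $\eta\Delta+1$ other children.

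**The hard-core model.** For each screened site in $T$, occupy one of its children in $\partial T$. Leave all other sites vacant, except that $i$ is occupied in $x$ and vacant in $y$. Both configurations are legal, because $\partial T$ is an independent set.

Let $p_z$ be the probability that $z$ is occupied in the model on its own subtree, with these boundary spins. A screened site has $p_z=0$, and any other child of $v_t$ has $p_z\le\lambda/(1+\lambda)$. The odds that $v_t$ is occupied are $\lambda\prod_z(1-p_z)$, the product being over its children. Therefore
$$p_{v_t}\ge\lambda(1+\lambda)^{-(\eta\Delta+2)}\ge\theta.$$
In the whole block, $\Pr(v_t\text{ occupied})=p_{v_t}\Pr(v_{t-1}\text{ vacant})$. So the occupation probabilities of $j$ under $\mu_\Theta^x$ and $\mu_\Theta^y$ differ by $\prod_tp_{v_t}\ge\theta^\ell$.

**Colourings.** For each screened site in $T$, give two of its children in $\partial T$ the colours 1 and 2. Let $\Lambda$ consist of the remaining sites of $\partial T\setminus\{i\}$. We first let the colours on $\Lambda$ be random.

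Call a site *restricted* if it is screened or lies in $\Lambda$. Let $\sigma$ be uniform among the proper colourings of the tree $T\cup\Lambda\cup\{i\}$ in which restricted sites avoid 1 and 2. Let $p_z$ be the law of the colour of $z$ when only its own subtree is coloured in this way. By symmetry,
$$p_z(1)=p_z(2),\qquad p_z(3)=\dots=p_z(q)\le\frac1{q-2}\le\frac1\Delta,$$
and a restricted site has $p_z(1)=0$ and $p_z(3)=1/(q-2)$. For an unrestricted $v\in T$,
$$\frac{p_v(3)}{p_v(1)}=\prod_{z\text{ child of }v}\frac{1-p_z(3)}{1-p_z(1)}.\tag{6}$$
The product is at least $(1-1/\Delta)^{\Delta-1}\ge1/e$. Hence $p_z(1)\le3/\Delta$ for every $z\in T\cup\Lambda$.

The sites $v_t$ are unrestricted. Applying (6) to them and separating the screened children gives
$$\frac{p_{v_t}(3)}{p_{v_t}(1)}\le e^{-(d-2)/q}\,(1-3/\Delta)^{-(\eta\Delta+1)}\le e^{-\Delta/q+5\eta}$$
for large $\Delta$. Consequently
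$$r_t:=\frac{p_{v_t}(1)}{1-p_{v_t}(1)}\ge\frac1{1+q\,e^{-\Delta/q+5\eta}}\ge\frac{e^{\Delta/q-6\eta}}q=\theta.$$

Let $g(1)=1$, $g(2)=-1$, and $g(c)=0$ for $c\ge3$. The colours along the path form a Markov chain. Given $\sigma_{v_{t-1}}=a$, the colour of $v_t$ has law $p_{v_t}$ conditioned to avoid $a$. Since $g$ has mean zero under $p_{v_t}$,
$$\mathbf E[g(\sigma_{v_t})\mid\sigma_{v_{t-1}}=a]=-\frac{p_{v_t}(a)\,g(a)}{1-p_{v_t}(a)}=-r_t\,g(a).$$
Iterating gives
$$\big|\mathbf E[g(\sigma_j)\mid\sigma_i=1]-\mathbf E[g(\sigma_j)\mid\sigma_i=2]\big|=2\prod_tr_t\ge2\theta^\ell.\tag{7}$$

Exchanging the colours 1 and 2 preserves the law of $\sigma$ and fixes its restriction $\sigma_\Lambda$. So $\sigma_\Lambda$ has the same law given $\sigma_i=1$ as given $\sigma_i=2$. It follows that, for some colouring $\tau$ of $\Lambda$, the difference in (7) is still at least $2\theta^\ell$ after conditioning on $\sigma_\Lambda=\tau$. Since $|g|\le1$, we have two colourings of $\partial T$ that differ only at $i$ and induce laws at $j$ at total variation distance at least $\theta^\ell$.

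It remains to extend them to legal configurations. Colour $V\setminus(T\cup\partial T)$ greedily, treating $i$ as carrying both 1 and 2. This is possible because $q\ge\Delta+2$. Then colour $T$ greedily in each copy. ∎

*Proof of Theorem 2.* The function $u\mapsto ue^u$ is increasing and equals 1 at $u=1/\kappa$. So in both cases of the theorem, $\gamma\ge\gamma_0$ for some $\gamma_0>1$ depending only on $\varepsilon$. Choose $\eta$ with $\gamma_0e^{-6\eta}(1-\eta)^2>1$. Then $\theta d(1-\eta)>1$, and in particular $\theta^\ell\ge(\theta d)\,d^{-\ell}$ for all $\ell\ge1$.

Take $j$ from Lemma 8. By the girth assumption, different escape paths for $j$ in a block have different exits. Lemmas 8 and 9 therefore give
$$\frac1{b(j)}\sum_{k\in B(j)}\sum_{i\notin\Theta_k}w_iJ_{\Theta_k}(i,j)\ \ge\ \theta d(1-\eta)\,w_j>w_j.$$
By Lemma 6(ii) this rules out $\alpha<1$. For a heat-bath scheme, Lemma 6(i) gives $\alpha_W>1$. ∎

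## 4 Constructing Blocks and Weights from Decay of Influence

This section proves Theorem 3. We arrange that, seen from any site of a block, nearby boundary sites are much lighter, while distant ones gain weight more slowly than their influence decays.

Put $M=A/\varepsilon$, and choose an integer $D$ with $\beta^D\ge M^2$. Greedily give each site a *level* $h(u)\in\{0,1,\dots,\Delta^{D+1}\}$, so that distinct sites within distance $D$ have different levels. Define the weights, and one block for each site $v$, by
$$w_u=M^{h(u)},\qquad\Theta_v=\{u:\operatorname{dist}(u,v)\le D\,h(u)\}.$$
Comparing distances with site-dependent offsets is reminiscent of the graph decompositions of Miller, Peng and Xu [15]. The block $\Theta_v$ contains $v$ and lies within distance $D\Delta^{D+1}$ of it. So the scheme is $s$-bounded for some $s=s(\Delta,A,\beta,\varepsilon)$.

**Lemma 10.** *Let $j\in\Theta_v$ and $i\ne j$. If $i\notin\Theta_v$ or $h(i)\le h(j)$, then $w_i/w_j\le\beta^{\operatorname{dist}(i,j)}/M$.*

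*Proof.* Write $r=\operatorname{dist}(i,j)\ge1$. If $i\notin\Theta_v$, then $Dh(i)<\operatorname{dist}(i,v)\le r+Dh(j)$. So under either hypothesis,
$$h(i)<h(j)+r/D.$$
If $r\le D$, the two levels are distinct integers, so $h(i)\le h(j)-1$ and $w_i/w_j\le1/M$. If $r>D$, then $w_i/w_j\le M^{r/D}\le\beta^{r/2}\le\beta^r/M$. ∎

*Proof of Theorem 3.* Fix a block $\Theta=\Theta_v$ and drop its index from $\rho$. List its sites as $j_1,j_2,\dots$ in nondecreasing order of level, and let $R_t=\{j_t,j_{t+1},\dots\}$.

We couple the two heat-bath updates by revealing the new spins in this order. At step $t$, the conditional laws of the spin at $j_t$ are $\mu^{x'}_{R_t,j_t}$ and $\mu^{y'}_{R_t,j_t}$, where $x'$ and $y'$ record the spins outside $\Theta$ and those already revealed. Couple these two laws optimally. By the triangle inequality, they disagree with conditional probability at most the sum of $I_{R_t}(u,j_t)$ over the sites $u\notin R_t$ with $x'_u\ne y'_u$.

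Hence $\rho_{i,j_t}=0$ for $i\in\Theta$, while for $i\notin\Theta$,
$$\rho_{i,j_t}\le I_{R_t}(i,j_t)+\sum_{a<t}\rho_{i,j_a}I_{R_t}(j_a,j_t).$$
Assume inductively that $\sum_iw_i\rho_{i,j_a}\le\varepsilon w_{j_a}\le w_{j_a}$ for all $a<t$. Multiplying by $w_i$ and summing gives
$$\sum_iw_i\rho_{i,j_t}\le\sum_{u\notin R_t}w_uI_{R_t}(u,j_t).$$
Lemma 10 applies to every $u\notin R_t$. By (1), the right side is at most $w_{j_t}A/M=\varepsilon w_{j_t}$. This completes the induction, so $\alpha\le\varepsilon$. ∎

## 5 Application: Triangle-Free Graphs and the Grid

We now prove Theorem 4. The next two lemmas are versions of the marginal bound and the recursion of Goldberg, Martin and Paterson [11]. We give the proofs because (1) needs a bound for each pair $i,j$ that holds for all boundary colourings.

Let $G$ be triangle-free, let $q\ge\kappa\Delta$, and put $r=q-\Delta\ge2$. An *instance* is an induced subgraph $H$ with lists $L(u)\subseteq C$ satisfying $|L(u)|\ge\deg_H(u)+r$. Let $\sigma$ be a uniform proper colouring of $H$ from these lists, and define
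$$\theta(m)=\frac1{m+r}\exp\Big(\frac m{m+r}\Big(1+\frac1{2r}\Big)\Big).$$

**Lemma 11.** *In any instance, a site of degree $m$ takes any given colour with probability at most $\theta(m)$. Moreover, $\zeta:=\max_{m\le\Delta-1}m\,\theta(m)<1$.*

*Proof.* Let $u$ be the site, and condition on all colours except those of $u$ and its neighbours. The neighbours are pairwise non-adjacent, and each neighbour $z$ retains a set $A_z$ of at least $r+1$ colours. The probability that $u$ takes $c\in L(u)$ is proportional to
$$W_c=\prod_{z:\,c\in A_z}\big(1-1/|A_z|\big)\le1.$$
The power series of the logarithm gives $-a\ln(1-1/a)\le1+\frac1{2(a-1)}$ for $a>1$. Hence $\prod_{c\in L(u)}W_c\ge e^{-m(1+1/(2r))}$. Since $|L(u)|\ge m+r$, the AM–GM inequality gives $\sum_cW_c\ge1/\theta(m)$. This proves the first claim.

For $1\le m\le\Delta-1$, put $y=m/(m+r)\le(\Delta-1)/(\kappa\Delta-1)$. Then $\kappa y\le1-t$, where $t=(\kappa-1)/(\kappa\Delta)$. Using $\ln\kappa=1/\kappa$ and $r\ge(\kappa-1)\Delta$,
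$$\ln(m\theta(m))=\ln y+y+\frac y{2r}\le-\Big(1+\frac1\kappa\Big)t+\frac1{2\kappa(\kappa-1)\Delta}<\frac{-0.67+0.38}\Delta<0.\qquad∎$$

Give a self-avoiding path $u_0,\dots,u_\ell$ in $H$ the *value* $\prod_{t=1}^\ell\theta(m_t)$, where $m_t$ counts the neighbours of $u_t$ in $H-\{u_0,\dots,u_{t-1}\}$. For a set $W$ of sites of $H$, let $\Phi_H(v,W)$ be the total value of the self-avoiding paths from $v$ to $W$. A path of length 0 has value 1.

**Lemma 12.** *Let $f$ take values in $[0,1]$ and depend only on the colours in $W$. For every instance, every site $v$ and all $a,b\in L(v)$,*
$$\big|\mathbf E[f\mid\sigma_v=a]-\mathbf E[f\mid\sigma_v=b]\big|\le\Phi_H(v,W).$$

*Proof.* We use induction on the number of sites of $H$. The claim is trivial if $v\in W$. Otherwise, let $z_1,\dots,z_m$ be the neighbours of $v$. For $0\le t\le m$, form an instance $L_t$ on $H-v$ by deleting $b$ from the lists of $z_1,\dots,z_t$ and $a$ from those of $z_{t+1},\dots,z_m$. Then $L_0$ and $L_m$ describe the conditions $\sigma_v=a$ and $\sigma_v=b$.

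Let $L'$ be $L_t$ with the original list restored at $z_t$. The laws for $L_{t-1}$ and $L_t$ are the law for $L'$ conditioned on $\sigma_{z_t}\ne a$ and on $\sigma_{z_t}\ne b$, respectively. The total variation distance between their marginals at $z_t$ is
$$\max\big\{\Pr\nolimits_{L_{t-1}}(\sigma_{z_t}=b),\ \Pr\nolimits_{L_t}(\sigma_{z_t}=a)\big\}\le\theta(\deg_{H-v}z_t),$$
by Lemma 11. By the inductive hypothesis for $L'$, the two expectations of $f$ differ by at most $\theta(\deg_{H-v}z_t)\,\Phi_{H-v}(z_t,W)$. The sum of these bounds over $t$ is $\Phi_H(v,W)$. ∎

*Proof of Theorem 4.* By Theorem 3, it suffices to verify (1).

(a) Let $j\in R$, $i\notin R$ and $(x,y)\in S_i$. Form an instance on $H=G[R]$ by deleting from each list $C$ the colours of the neighbours outside $R\cup\{i\}$, and let $\nu$ be its law. Let $W=N(i)\cap R$, and let $\mathcal E$ be the event that no site of $W$ has colour $x_i$. Then $\mu_R^x=\nu(\cdot\mid\mathcal E)$ on $R$.

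Given all other colours, a site takes a specified colour with probability at most $1/r\le1/2$. So $\nu(\mathcal E)\ge2^{-\Delta}$. Bayes' rule and Lemma 12 give, for $c\in L(j)$,
$$|\mu^x_{R,j}(c)-\nu(\sigma_j=c)|=\nu(\sigma_j=c)\,\frac{|\nu(\mathcal E\mid\sigma_j=c)-\nu(\mathcal E)|}{\nu(\mathcal E)}\le\nu(\sigma_j=c)\,2^\Delta\Phi_H(j,W).$$
The same holds for $y$, so $I_R(i,j)\le2^\Delta\Phi_H(j,N(i)\cap R)$.

A self-avoiding path that has reached $u_t$ has $m_t$ continuations, and $m_t\le\Delta-1$ for $t\ge1$. Also $\theta(m)\le1$ for $m\le\Delta-1$. Hence the paths of length $\ell\ge1$ from $j$ have total value at most $\Delta\zeta^{\ell-1}$. Each path of length $\ell$ is counted for at most $\Delta$ sites $i$, all within distance $\ell+1$ of $j$. So (1) holds for any $\beta\in(1,1/\zeta)$, with
$$A=2^\Delta\Delta\Big(\beta+\Delta\sum_{\ell\ge1}\zeta^{\ell-1}\beta^{\ell+1}\Big).$$

(b) Proper 6-colourings of $\mathbb Z^2$ have strong spatial mixing for all finite regions, with free boundary sites allowed; see Goldberg, Jalsenius, Martin and Paterson [10]. In particular, there are constants $c,c'>0$ such that $I_R(i,j)\le c\,e^{-c'\operatorname{dist}(i,j)}$ for all $R$, $i$ and $j$. At most $4t$ sites lie at distance $t\ge1$ from $j$, so (1) holds with $\beta=e^{c'/2}$. ∎

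## 6 Application: The Exact Threshold on Trees

This section proves Theorem 5. The blocks are subtrees of bounded height, as in [16], but the weights take only two values.

We use Jonasson's theorem [13] that, for $q\ge\Delta+1$, proper colourings of the infinite $\Delta$-regular tree have a unique Gibbs measure. In finite form it says the following. Given the colours of all sites at distance $t$ from $v$, the law of the colour of $v$ tends to the uniform distribution as $t\to\infty$, uniformly in those colours.

The same conclusion holds in any finite tree of maximum degree at most $\Delta$ whose precoloured sites are at distance at least $t$ from $v$. To see this, add the missing branches, uncoloured, which does not change the law at $v$. Then condition on the sites at distance $t$.

*Proof of Theorem 5.* (a) Root the tree at a leaf, so that every site has at most $\Delta-1$ children. Let $h$ be a large integer. Take as blocks the components left by deleting the sites of depth $0\bmod2h$, together with the components left by deleting the sites of depth $h\bmod2h$. Each site lies in one or two blocks.

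Call a site *light* if its depth is a multiple of $h$. Give light sites weight 1 and all other sites weight $\Delta^{2h}/\varepsilon$. A block has at most $\Delta^{2h}$ boundary sites, and all of them are light.

We use the identity coupling when $i\notin\partial\Theta_k$. Whatever the remaining couplings are, it follows that $\alpha_{k,j}\le\varepsilon$ whenever $j$ is not light.

For $i\in\partial\Theta_k$, use the recursive coupling of [11, 16]: reveal the sites of the block outwards from $i$, coupling each optimally given its predecessor. Let $p_v$ be the law of the colour of $v$ when the edge to its predecessor is removed. This law is the same in both copies. The site $v$ can disagree only if its predecessor does, and it then disagrees with probability at most
$$\frac{\max_cp_v(c)}{1-\max_cp_v(c)}.$$
Put $\theta=1/(\Delta-\tfrac12)>1/(q-1)$. By Jonasson's theorem, there is $t=t(\Delta,q)$ such that this probability is at most $\theta$ whenever $\operatorname{dist}(v,\partial\Theta_k)\ge t$.

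Let $h>t$, and let $j\in\Theta_k$ be light. The boundary of the block consists of at most one site $h$ levels above $j$, together with sites $h$ levels below $j$. A path from a boundary site to $j$ contains at most $t$ block sites fewer than $t$ levels from the lower boundary level, and at most $2t$ such sites for the upper one. Hence
$$\rho^k_{i,j}\le\theta^{\operatorname{dist}(i,j)-3t}.$$
At most $(\Delta-1)^{h+l}$ lower boundary sites have their nearest common ancestor with $j$ exactly $l$ levels above $j$. These are at distance $h+2l$ from $j$. Therefore
$$\alpha_{k,j}\le\theta^{-3t}\Big(\theta^h+\sum_{l\ge0}(\Delta-1)^{h+l}\theta^{h+2l}\Big)=\theta^{-3t}\Big(\theta^h+\frac{((\Delta-1)\theta)^h}{1-(\Delta-1)\theta^2}\Big).$$
Since $(\Delta-1)\theta<1$, this is at most $\varepsilon$ once $h$ is large in terms of $\Delta$, $q$ and $\varepsilon$.

(b) We use the frozen colourings of trees described by Brightwell and Winkler [4]. Let $G$ be the ball of radius $2s+1$ about a site $o$ in the $q$-regular tree. Suppose that some scheme with blocks of at most $s$ sites has $\alpha<1$.

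Let $j$ have the least weight among the sites within distance $s$ of $o$. Let $T$ be the component containing $j$ in some block $\Theta$. All sites of $T\cup\partial T$ have degree $q$.

Some $i\in\partial T$ is within distance $s$ of $o$. If $o\in T$, any boundary site will do. Otherwise, take the first site outside $T$ on the path from $j$ to $o$. In either case $w_i\ge w_j$.

Consider the path from $i$ to $j$. Colour the sites adjacent to it from $\{3,\dots,q\}$, so that every site of the path sees all of these colours. Continuing away from the path, give the $q-1$ outward neighbours of each non-leaf site the $q-1$ colours different from its own. Colour the path alternately 1 and 2, in the two possible ways. This gives legal configurations $x$ and $y$ that agree off $\Theta\cup\{i\}$.

Given the colours off $\Theta$, the sites of $T$ off the path are forced, working inwards from $\partial T$. The path is then forced by the colour of $i$. So $J_\Theta(i,j)=1$, and Lemma 6(ii) gives $w_i\le\alpha w_j<w_j$, a contradiction. ∎

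## 7 A Comparison of Weighted and Unweighted Schemes

We finish by examining the role of the weights. Pedersen's result for $q\ge2\Delta$ uses equal weights. In that setting, bounded blocks can save at most one further colour, even on graphs of large girth. Unequal weights are therefore essential to Theorem 4(a).

**Observation 13.** *Let $G$ be $\Delta$-regular with no cycle of length at most $s+2$, and let $\Delta+2\le q\le2\Delta-2$. Every scheme for proper $q$-colourings with equal weights and blocks of at most $s$ sites has $\alpha\ge1$.*

*Proof.* Let $T$ be a component of a block $\Theta$. As in Lemma 9, any two colourings of $\partial T$ that differ only at $i$ extend to legal configurations that agree off $T\cup\{i\}$. By Lemma 6(ii), it suffices to find $j\in T$ with $\sum_iJ_\Theta(i,j)\ge1$.

If $T=\{j\}$, give the neighbours of $j$ distinct colours and change one of them to an unused colour. This shows that each of the $\Delta$ neighbours contributes at least $1/(q-\Delta)$, which is enough.

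Otherwise, let $j$ be a leaf of $T$, with neighbour $v\in T$. Fix the colours of the boundary sites not adjacent to $j$. Let $p$ be the resulting law of the colour of $v$ in $T-j$, and let $a$ be a colour minimising $p$. Give the $\Delta-1$ boundary neighbours of $j$ distinct colours other than $a$. Then $j$ has $q-\Delta+1$ permitted colours $c$, with probabilities proportional to $1-p(c)$, and $a$ is a most likely one. Changing any one of these neighbours to $a$ makes $a$ impossible at $j$. Hence
$$\sum_iJ_\Theta(i,j)\ge\frac{\Delta-1}{q-\Delta+1}\ge1.\qquad∎$$

With arbitrary weights, Theorems 2 and 4 place the limit of the condition on triangle-free graphs at $(\kappa+o(1))\Delta$ colours. For general graphs, Theorem 2 and [16] place it between $(\kappa-o(1))\Delta$ and $2\Delta$. We have not determined whether triangles raise the constant. Our lower bounds concern weighted Hamming distance and the influence *on* a site. They do not apply to path coupling, where the sum over sites is taken before the maximum over configurations.
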